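# LIMITS TO THE SPECIAL STRUCTURE OF OPTIMAL TIME-VARYING FLOWS

Claude

*Autonomous unpublished manuscript*

Carey (1987) showed that least-cost time-varying flows to a single destination can be found by convex programming, and by linear programming when the data are piecewise linear. We show that the resulting linear programs are as hard as general ones. A system of linear equations on the unit cube, with $N$ nonzero coefficients, can be turned in $O(N)$ arithmetic operations into an instance with one commodity, $O(N)$ arcs and horizon $T=3$. If the system is solvable, the optimal flows give exactly its solutions. The instance has two-piece concave exit functions, costs equal to travel time plus a linear terminal cost, and zero optimal flow controls. With $T=2$ such instances are solved by sorting. We also construct two fixed networks, with demands that are periodic except in one period. On the first, the optimal cost as a function of one demand has at least $2^{T-3}$ linear pieces. On the second, exact solution is P-complete, and the optimal initial routing settles as the horizon grows to a limit that cannot be computed from the demands.

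---

The time needed to solve a dynamic network model depends on how much network structure survives when congestion is introduced. Merchant and Nemhauser (1978) represented congestion by exit functions, which determine the outflow from an arc from the volume on it. Carey (1987) replaced their equations by inequalities and obtained a convex program. He also gave conditions under which the slacks, or flow controls, vanish at an optimum. The same device now underlies convex formulations of the cell transmission model; see Ziliaskopoulos (2000), Como, Lovisari and Savla (2016), and Sipione, Como and Nilsson (2026).

Carey solved his model with a general linear programming code. In his Sections 8 and 9 he proposed seeking faster methods based on two of its features, the flow conservation equations and the staircase pattern that links successive periods. Such a step has been taken for a related model. Zheng, Chiu and Mirchandani (2015) reduce single-destination cell transmission problems, with time-invariant triangular or trapezoidal diagrams, to earliest arrival flows. Ordinary minimum cost flows with polynomially bounded integer data can now be found in almost linear time (Chen et al. 2022).

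This paper shows that a comparable speedup for Carey's model would speed up all of linear programming. Our main theorem represents any stationary staircase linear program with bounded variables by a single-destination network of proportional size. It has the following consequences.

(i) With horizon $T=3$, the model is as hard as general linear programming with the same number of nonzeros. This holds under all of Carey's conditions for zero flow controls, on networks in which no path has more than two arcs. With $T=2$, these instances are solved by sorting.

(ii) If the cost is total travel time with no special terminal cost, the same hardness holds at $T=4$. At $T=3$ the piecewise linear model is a generalized network flow problem.

(iii) On a fixed network of 114 arcs, the optimal cost as a function of a single demand has at least $2^{T-3}$ linear pieces.

(iv) On another fixed network, the optimal inflow to one arc in the initial period records whether a universal machine halts within a number of steps proportional to the horizon.

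The closest earlier results concern flows with side constraints or with several commodities. Itai (1978) reduced linear programming to flows in which specified arcs must carry equal amounts, and from there to two-commodity flows. Koene (1982) treated networks with prescribed splitting proportions. Ding, Kyng and Zhang (2022) made Itai's reduction stable under approximation and reduced its size to $O(N\log U)$ arcs, for integer coefficients bounded by $U$. Our reduction has a different target, and its size does not depend on $U$. Carey's model has one commodity, leaves the routing at each node free, and is always feasible, so the equations of the given program have to be enforced through travel cost.

Exponential parametric complexity and P-completeness are known for general linear programs (Murty 1980; Dobkin, Lipton and Reiss 1979). What is new in (iii) and (iv) is that they occur on a fixed traffic network, and that the initial decision can be uncomputable there. For (iii) we use the iterated tent map, as in Telgarsky (2016). For (iv) we use the encoding of stacks due to Siegelmann and Sontag (1995).

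The results have two limitations.

(a) Statements (i) and (ii) are reductions. They do not rule out faster general linear programming, or practical gains on particular networks.

(b) Statements (iii) and (iv) concern exact optima. The cost differences involved can be exponentially small in $T$.

Section 1 states the model. Section 2 gives the construction and interprets it, and Section 3 states the representation theorem. Sections 4 and 5 treat short horizons and fixed networks, respectively, and Section 6 lists some remaining questions. The supporting lemmas are proved in the Appendix.

## 1. The Basic Model

Let $A(k)$ and $B(k)$ be the sets of arcs leaving and entering node $k$. For arc $j$ and period $t$, let $x_{tj}$ be the volume at the start of the period, $d_{tj}$ the inflow and $b_{tj}$ the outflow. The data are exit functions $g_j$, cost functions $h_{tj}$, demands $F_{tk}\ge0$ and initial volumes $E_j\ge0$.

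**Model C**

$$\text{Minimize } Z=\sum_{t=1}^{T}\sum_j h_{tj}(x_{tj})\tag{1a}$$

subject to, for $t=0,\dots,T-1$, all arcs $j$ and all nodes $k$ other than the destination,

$$b_{tj}\le g_j(x_{tj}),\tag{1b}$$

$$x_{t+1,j}=x_{tj}-b_{tj}+d_{tj},\tag{1c}$$

$$\sum_{j\in A(k)}d_{tj}=F_{tk}+\sum_{j\in B(k)}b_{tj},\tag{1d}$$

with $x_{0j}=E_j$ and all variables nonnegative.

The slack in (1b) is the *flow control*. We call an instance *simple* if it has the following four properties.

(S1) Each node other than the destination is an *origin* or a *junction*. An origin has no entering arc and has three leaving arcs, all to junctions. A junction has one leaving arc, which goes to the destination. Demand enters at nodes of both kinds.

(S2) Each $g_j$ is concave and piecewise linear, with $g_j(0)=0$, at most two pieces, and slopes in $[1/20,\,3/4]$.

(S3) For $t<T$, $h_{tj}(x)=x$. The terminal costs are linear, with positive coefficients that strictly decrease along every path.

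(S4) All demands and initial volumes are positive.

Simple instances satisfy Carey's exit function assumption (EFA), his cost function assumption (CFA) and strict CFA for the terminal period. At breakpoints we use one-sided slopes, as he does in his Section 8.

The programs to be represented have variables $z_1,\dots,z_H\in\mathbb R^n$, with $z_0=0$.

**Program S**

$$\text{Minimize }\gamma(z)=\sum_{t=1}^H\gamma\cdot z_t$$

subject to, for $t=1,\dots,H$,

$$Qz_t+Rz_{t-1}=\beta_t,\qquad z_t\in[0,1]^n.$$

Let $N$ be the total number of nonzeros in $Q$ and $R$. We assume that every row and every column has a nonzero in at least one of the two matrices. We call S *normalized* if

- every row sum and column sum of the matrix $(|Q_{ri}|+|R_{ri}|)$ is at most $1/40$,
- $|\beta_{tr}|\le1$ for all $t$ and $r$, and
- $0\le\gamma_i\le1/10$ for all $i$.

These conditions can be arranged by scaling, after replacing $z_{ti}$ with $1-z_{ti}$, for $t\ge1$, wherever $\gamma_i<0$.

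Norms and distances are $\ell_1$ throughout. The *violation* of an arbitrary real sequence $z$ is

$$V(z)=\sum_{t=1}^H\Big(\|Qz_t+Rz_{t-1}-\beta_t\|+\operatorname{dist}(z_t,[0,1]^n)\Big).$$

## 2. A Network for Program S: Construction and Interpretation

Let S be normalized, and put $T=H+2$.

### The Network

Fix a column $i$. Number its nonzeros in $Q$ and $R$ as $l=1,\dots,\nu$. For an entry $Q_{ri}$ put $m_l=Q_{ri}$ and $q_l=4$. For an entry $R_{ri}$ put $m_l=\frac85R_{ri}$ and $q_l=\frac72$. Define $w_0=1$, $p_0=2$ and

$$w_l=w_{l-1}-m_l,\qquad w_lp_l=w_{l-1}p_{l-1}-m_lq_l.$$

These recursions say that

$$(-w_{l-1},\,w_l,\,m_l)\ \text{ is orthogonal to }\ (1,1,1)\ \text{ and }\ (p_{l-1},\,p_l,\,q_l).\tag{2}$$

We have $\sum_l|m_l|\le1/25$ and $w_l(p_l-2)=-\sum_{l'\le l}m_{l'}(q_{l'}-2)$. Therefore

$$0.96\le w_l\le1.04,\qquad 1.9\le p_l\le2.1.\tag{3}$$

The network consists of the destination and two copies, numbered 0 and 1, of the following nodes.

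- For each row $r$ there is a *row junction*.
- For each column $i$ there is a *chain*, made up of junctions $k_0,\dots,k_\nu$ and origins $v_1,\dots,v_\nu$. We call $k_0$ and $k_\nu$ *end junctions*, and the other $k_l$ *inner junctions*.

Origin $v_l$ has a *left arc* to $k_{l-1}$, a *right arc* to $k_l$, and a *cross arc* to a row junction for the row that contains entry $l$. This row junction is in the same copy for an entry of $Q$, and in the other copy for an entry of $R$. Every junction has an arc to the destination. The arc leaving an end junction is an *end arc*.

A copy and its nodes are *active* in the periods whose parity equals the number of the copy, and *passive* in the other periods. We assign node prices $\mu_{tk}$ as follows.

| Node | Active | Passive |
|---|---|---|
| Origin | $8$ | $15/2$ |
| Row junction | $4$ | $7/2$ |
| Junction $k_l$, $l\ge1$ | $p_l$ | $p_l$ |
| Junction $k_0$ of column $i$ | $2-\gamma_i$ | $2-\gamma_i$ |
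| Destination | $0$ | $0$ |

### The Exit Functions

For the left, right and cross arcs of $v_l$, let $\pi_j$ be $p_{l-1}$, $p_l$ and $q_l$, respectively. Each arc receives a slope $a_j$, and some receive an offset $u_j$.

| Arc leaving | $a_j$ | $u_j$ |
|---|---|---|
| Origin $v_l$ | $\dfrac{3}{2(8-\pi_j)}$ | $0$ (left), $w_l$ (right), $1$ (cross) |
| Row junction | $3/8$ | $1$ |
| Inner junction | $3/4$ | none |
| End junction $k$ | $1/\mu_{tk}$ | none |

By (3), $0.24\le a_j\le3/4$. Let $G_j=20$ if $j$ leaves an origin, and $G_j=20(1+|B(k)|)$ if $j$ leaves junction $k$. Put $K_j=G_j/a_j$. End arcs have $g_j(x)=a_jx$. All other arcs have

$$g_j(x)=\min\{a_jx,\ G_j+(x-K_j)/20\}.\tag{4}$$

### The Demands and Costs

An arc is *free* in period $t$ if it leaves an origin or row junction that is active in that period. An arc that is neither free nor an end arc is *pinned*.

Define reference volumes by $\bar x_{tj}=K_j-u_j/a_j$ if $j$ is free in period $t$, and $\bar x_{tj}=K_j$ otherwise. Put $\bar b_{tj}=g_j(\bar x_{tj})$, and define $\bar d$ and $\bar F$ by (1c) and (1d). All these sequences have period 2. Since $0\le u_j/a_j\le5$, we have $\bar d_{tj}\ge G_j-5$. Since also $\bar b_{tj}\le G_j$, we have $\bar F_{tk}\ge15$.

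Set $E_j=\bar x_{0j}$. Set $F=\bar F$, except that

$$F_{tk}=\bar F_{tk}-\beta_{tr}\quad\text{if }1\le t\le H\text{ and }k\text{ is the active junction of row }r.\tag{5}$$

The costs are $h_{tj}(x)=x$ for $t<T$, and $h_{Tj}(x)=\mu_{T-1,k}\,x$ for $j\in A(k)$. The instance is simple.

The left arc of $v_1$ is the *reading arc* of its chain. The *reading* of a feasible solution of C is the sequence

$$z_{ti}=20-b_{tj},\qquad t=1,\dots,H,$$

where $j$ is the reading arc of column $i$ in the copy that is active in period $t$.

### Interpretation

The prices show that it is costly to move a pinned arc away from its breakpoint. Suppose that the three arcs of an origin are at their breakpoints in periods $t-1$ and $t+1$. Then both their total volume and their total outflow in period $t$ are fixed. These two conditions leave one degree of freedom, and by (2) the outflows can change only in the proportions $(-w_{l-1},w_l,m_l)$.

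The inner junctions make the multiple the same along a chain, and this common multiple is $z_{ti}$. Each row junction adds up the changes on its cross arcs. It also retains $5/8$ of the change that arrived one period earlier, which produces the term $Rz_{t-1}$.

## 3. The Representation Theorem

**Theorem 1.** *There is an absolute integer constant $\kappa\ge1$ with the following property. For every normalized program S, the simple instance of Section 2 has horizon $H+2$ and at most $12N$ arcs, and there is a number $\Gamma$ such that:*

*(a) every feasible solution $z$ of S is the reading of a feasible solution of C that has zero flow controls and cost $\Gamma+\gamma(z)$;*

*(b) every feasible solution of C, with reading $z$, has cost*

$$Z\ge\Gamma+\gamma(z)+V(z)/\kappa.$$

**Remark.** The network, exit functions, initial volumes and periodic demands $\bar F$ depend only on $(Q,R,\gamma)$, and are computed in $O(N)$ arithmetic operations. The terminal costs depend in addition only on the parity of $T$. Because the solutions in (a) have zero flow controls, the theorem also holds for the model of Merchant and Nemhauser.

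**Proof.** Each copy has $3N$ arcs leaving origins, $N+n\le2N$ arcs leaving chain junctions, and at most $N$ arcs leaving row junctions. Part (a) is Lemma A2. Part (b) follows from Lemmas A1 and A3. ∎

## 4. Short Horizons

Let $Q$ be any matrix with $N$ nonzeros and no zero row or column, and let

$$X=\{z\in[0,1]^n:Qz=\beta\}.$$

Choose $\Lambda$ so that $\Lambda/40$ is an upper bound for all $|\beta_r|$ and all absolute row and column sums of $Q$.

**Theorem 2.** *In $O(N)$ arithmetic operations one can construct a number $\Gamma$ and a simple instance with $T=3$ and $O(N)$ arcs such that:*

*(a) the optimal cost is at least $\Gamma$, with equality if and only if $X\ne\emptyset$;*

*(b) if $X\ne\emptyset$, the readings of the optimal solutions are exactly the points of $X$;*

*(c) if a feasible solution costs at most $\Gamma+\eta$, then the point $z$ of the cube nearest to its reading satisfies $\|Qz-\beta\|\le\kappa\Lambda\eta$.*

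**Proof.** Apply Theorem 1 to $Q/\Lambda$ and $\beta/\Lambda$, with $H=1$, $R=0$ and $\gamma=0$. The number $\Gamma$ is given explicitly in the Appendix. Program C is a feasible linear program with nonnegative cost, so its minimum is attained, and (a) and (b) follow. In (c), the reading has violation at most $\kappa\eta$. Moving it to the cube increases the scaled residual by at most the distance moved. ∎

**Corollary 1.** *Let $\phi\ge1$. Consider simple instances with $T=3$ and $J$ arcs, whose data are ratios of integers bounded by $U$. Suppose that a feasible solution within $\eta$ of the optimal cost can always be found in time $J^{\phi}\operatorname{polylog}(JU/\eta)$. Then, for integer $Q$ and $\beta$ bounded by $U$ with $X\ne\emptyset$, a point of the cube with $\|Qz-\beta\|\le\eta$ can be found in time $N^{\phi}\operatorname{polylog}(NU/\eta)$.*

**Proof.** Take $\Lambda=40NU$. Both $\Lambda w_l$ and $\Lambda w_lp_l$ are integers, so every datum of the instance is a ratio of integers bounded by a polynomial in $NU$. Solve the instance to accuracy $\eta/(\kappa\Lambda)$ and apply Theorem 2(c). ∎

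A linear program with given bounds on its variables reduces to systems of this form by adding slack variables, scaling, and bisecting on the objective value. Conversely, a simple instance with $T=3$ is a linear program with $O(J)$ nonzeros. In this sense the two problems are equivalent.

The next corollary shows that the difficulty does not depend on having many different exit functions. It uses binary expansion of the coefficients, as in Itai (1978).

**Corollary 2.** *There is a fixed finite set of exit functions with the following property. For integer $Q$ and $\beta$ bounded by $U$, statements (a) and (b) of Theorem 2 hold for a simple instance with $T=3$ that has $O(N\log 2U)$ arcs and uses only these functions. In (b), the reading is followed by a coordinate projection and a scaling.*

**Proof.** The vector $Qz$ can be computed in $O(N\log2U)$ steps of the forms $y=\pm y'\pm y''$, $y=2y'$ and $y=\pm y'$. By inserting copies we can ensure that each quantity is used at most twice. For $z$ in the cube, all quantities are at most $Y=NU$ in absolute value.

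Write each step as an equation, and equate the outputs to $\beta$. Substitute $y=Y(2\hat y-1)$ for each computed quantity and $z_i=2Y\hat z_i$ for each input, and divide by $2Y$. Add the equations $\hat z_i+\hat z_i'=1/(2Y)$, with new variables $\hat z_i'$. The solutions of this system in the unit cube project, after scaling, onto $X$.

Its nonzero coefficients lie in $\{\pm1,\pm2\}$, with at most three in a row and four in a column. Its right-hand sides are at most $3/2$ in absolute value. Apply Theorem 2 with $\Lambda=320$. The exit functions in a chain depend only on the list of coefficients in its column. The exit function at a row junction depends only on the number of coefficients in its row. There are finitely many possibilities. ∎

We next consider shorter horizons, and the effect of removing the terminal costs. In (a) and (b) of the following theorem the network is arbitrary, except that the destination is the only node with no leaving arc. The exit functions are concave and piecewise linear, with $g_j(0)=0$ and slopes in $[0,1]$.

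**Theorem 3.**

*(a) Let $T=2$, $h_{1j}(x)=x$ and $h_{2j}(x)=c_jx$, where the $c_j\ge0$ are nonincreasing along paths. Then C is solved by sorting the linear pieces at each node.*

*(b) Let $T=3$ and $h_{tj}(x)=x$ for all $t$. Then C reduces to a generalized network flow problem of linear size, that is, to a linear program with bounds on the variables and at most two nonzeros in each column of its equations.*

*(c) Theorem 2 remains true with $T=4$ and with (S3) replaced by $h_{tj}(x)=x$ for all $t$, for a possibly larger absolute constant $\kappa$.*

**Proof.** (a) Let $\hat c_k=\min_{j\in A(k)}c_j$, with $\hat c_k=0$ at the destination, and let $k'$ denote the head of arc $j$. In period 1 it is optimal to send all flow at a node into an arc with least $c_j$. Since $c_j\ge\hat c_{k'}$, it is also optimal to take $b_{1j}=g_j(x_{1j})$. Up to a constant, the cost is then

$$\sum_j\big[(1+c_j)x_{1j}-(c_j-\hat c_{k'})g_j(x_{1j})\big].$$

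The term for arc $j$ is convex, with slopes between $1+\hat c_{k'}$ and $1+c_j$. Hence the cost does not rise if we increase $b_{0j}$ and send the extra flow into an arc attaining $\hat c_{k'}$, or out of the network if $k'$ is the destination. We may therefore take $b_{0j}=g_j(E_j)$. Each node now divides a known amount among its arcs at separable convex cost. This is done by filling the pieces in order of slope.

(b) By conservation of flow, the cost is a constant minus $\sum_{t=0}^2(3-t)\sum_j b_{tj}$, where the inner sum is over the arcs entering the destination. Equations (1c) and (1d) for $t=2$ can always be satisfied, so we delete them together with $d_{2j}$ and $x_{3j}$. If $j$ does not enter the destination, we may take $b_{2j}=0$ and also delete (1c) for $t=1$, which only defines a nonnegative $x_{2j}$.

Give each exit function an extra piece of slope 0 and infinite length. The pairs $(x,b)$ with $x\ge0$ and $0\le b\le g_j(x)$ are exactly the sums $\sum_p y_p(1,a_{jp})$, where $a_{jp}$ is the slope of piece $p$ and $y_p$ lies between 0 and the length of that piece. Substitute these sums in periods 1 and 2.

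Each $b_{0j}$, $d_{0j}$ and $d_{1j}$ occurs in at most two equations, and each piece variable for period 2 occurs in one. A piece variable for period 1 occurs in (1c) for $t=0$ and in at most one other equation. That equation is (1c) for $t=1$ if the arc enters the destination, and (1d) at its head otherwise.

(c) This is Lemma A4. ∎

## 5. Long Horizons on a Fixed Network

When the network is fixed, the blocks of the staircase have fixed size. We now show that the optimal flows can nevertheless carry out any computation.

Let $W$ be a rational square matrix whose absolute row and column sums are at most $1/4$, and let $\iota$ be a vector with entries in $[0,1]$. A *trajectory* is a sequence satisfying

$$y^*_{t+1}=(Wy^*_t)^+,\tag{6}$$

where the positive part is taken in each coordinate. Write $\mathbf 1$ for the vector of ones. Consider two programs with variables $y_t$ and $s_t$ in the unit cube.

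**Program S¹.** Minimize $\sum_{t=1}^H\mathbf 1\cdot y_t$ subject to $y_1-s_1=\iota$ and $y_t-s_t-Wy_{t-1}=0$ for $2\le t\le H$.

**Program S².** Assume that the first row of $W$ is zero and that $\iota_1=1$. Modify S¹ by reversing the sign of $s_{t1}$ in the equations and adding $\psi\sum_t s_{t1}$ to the objective, where $0\le\psi\le2$.

We normalize both programs by dividing the equations by 100 and the objective by $800\kappa$, and then apply Section 2. Lemma A5 describes the reading of every optimal solution of the resulting instance of C.

- For S¹, its $y$-part is the trajectory that starts at $\iota$.
- For S², its $y$-part is the trajectory $y^*(\theta)$ that starts at $\iota$ with the first coordinate replaced by $\theta$, for some $\theta\in[0,1]$ that minimizes

$$\Psi(\theta)=\psi(1-\theta)+\sum_{t=1}^H\mathbf 1\cdot y_t^*(\theta).\tag{7}$$

By (5), the vector $\iota$ affects only the demands in period 1.

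**Theorem 4.** *There is a network with 114 arcs and fixed exit functions that carries, for every $T\ge3$, a simple instance whose optimal cost, as a function of the demand at one node in period 1, has at least $2^{T-3}$ linear pieces. Outside period 1 the demands follow a fixed pattern of period 2.*

**Proof.** Use S¹ with

$$W=\frac1{40}\begin{pmatrix}1&0&0\\0&2&-2\\-2&4&-4\end{pmatrix},\qquad \iota=(1,\tau,0),\quad 0\le\tau\le1.$$

The program has 3 rows, 6 columns and $N=12$, so the network has $2(36+18+3)=114$ arcs. The parameter $\tau$ enters one demand, affinely.

Put $\tau_t=40^{t-1}(y^*_{t2}-y^*_{t3})$. Then $\tau_1=\tau$, and (6) gives

$$\tau_{t+1}=2\tau_t-(4\tau_t-2)^+.$$

This is the tent map of $[0,1]$, so $\tau_H$ has $2^{H-1}=2^{T-3}$ linear pieces as a function of $\tau$.

Suppose that the optimal cost is affine on an interval of values of $\tau$. Then convex combinations of optimal solutions at its ends are optimal at the corresponding points inside it. Readings are affine functions of solutions, so Lemma A5 implies that $\tau_H$ is affine on the interval. Thus every breakpoint of $\tau_H$ is a breakpoint of the optimal cost. ∎

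A *two-stack machine* has a deterministic finite control and two stacks of bits. In one step it tests each stack for emptiness and reads its top bit. It then changes state and pushes, pops or keeps each stack. It starts in a nonhalting state, with its input $\omega$ on the first stack and the second stack empty, and it never leaves its halting state. Such machines simulate Turing machines with polynomial overhead. We encode a binary word by

$$\delta(\omega)=\sum_i(2\omega_i+1)4^{-i}\in[0,1).$$

**Theorem 5.** *For every two-stack machine there are an integer $L$ and a fixed network, with fixed rational exit functions and initial volumes, a node $k$ and an arc $j$, such that the following holds. For each input $\omega$ and each $T\ge3$, the network carries a simple instance in which every optimal solution has*

$$d_{0j}=\begin{cases}20&\text{if the machine halts on }\omega\text{ within }(T-4)/L\text{ steps},\\16&\text{otherwise.}\end{cases}$$

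*The input affects only $F_{1k}$, which equals a constant minus $\delta(\omega)/100$. The demands do not depend on $T$, and outside period 1 they have period 2. The terminal costs depend only on the parity of $T$.*

**Proof.** We first write one step of the machine in the form (6), following Siegelmann and Sontag (1995). Represent a configuration by the constant 1, indicators of the states, and the codes of the two stacks. Put $\operatorname{sat}(x)=x^+-(x-1)^+$.

For a stack with code $\delta$, the indicator that it is nonempty is $\operatorname{sat}(4\delta)$, and its top bit is $e=\operatorname{sat}(4\delta-2)$. Popping a nonempty stack gives the code $4\delta-2e-1$. Pushing a bit $e'$ gives $(\delta+2e'+1)/4$.

Each case of the transition rule is a conjunction of binary conditions $I_1,\dots,I_r$, so it has indicator $I=(I_1+\dots+I_r-r+1)^+$. For a proposed new value $x\le1$, the quantity $(x+I-1)^+$ equals $x^+$ if the case applies and 0 otherwise. Summing over the cases gives the next configuration. Nonnegative values, including the constant 1, can be copied from one layer to the next. Hence one step is a composition of a fixed number $L$ of maps $y\mapsto(W_ly)^+$, with rational matrices $W_l$.

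Arrange these matrices as the blocks of one cyclic block matrix. Start with the initial configuration in the first block and zeros in the others. At time $1+Ln$ the first block holds the configuration after $n$ steps, and at all other times it is zero. Let $\chi_t\in\{0,1\}$ be its coordinate for the halting state.

Now place four new coordinates in front, with initial values $(\theta,0,1,0)$ and updates

$$\hat y_{t+1,1}=0,\qquad \hat y_{t+1,2}=(\hat y_{t1}+\hat y_{t2})^+,\qquad \hat y_{t+1,3}=\hat y_{t3}^{\,+},\qquad \hat y_{t+1,4}=(\hat y_{t2}+\chi_t-\hat y_{t3})^+.$$

For $t\ge2$ we have $\hat y_{t2}=\theta$ and $\hat y_{t+1,4}=\theta\chi_t$. The coordinates of the machine do not depend on $\theta$.

Multiply the whole matrix by a positive rational $\lambda\le1/4$, small enough that the resulting $W$ has absolute row and column sums at most $1/4$. Its trajectory is $y^*_t=\lambda^{t-1}\hat y_t$. Use S² with $\psi=1/(1-\lambda)$. By (7), $\Psi$ is affine in $\theta$, with slope

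$$-\psi+\sum_{t=1}^H\lambda^{t-1}+\sum_{t=2}^{H-1}\lambda^t\chi_t=-\frac{\lambda^H}{1-\lambda}+\sum_{t=2}^{H-1}\lambda^t\chi_t.$$

The slope is negative if all these $\chi_t$ vanish. Otherwise it is positive, because $\lambda^{H-1}>\lambda^H/(1-\lambda)$. The unique minimizer is therefore $\theta=0$ if the machine halts within $(H-2)/L=(T-4)/L$ steps, and $\theta=1$ if it does not.

Let $j$ be the reading arc for $y_{11}$. It has $a_j=1/4$, $E_j=K_j=80$ and $b_{1j}=20-\theta$. By Lemma A5, all the gaps $\Delta_{tj}$ defined in the Appendix vanish at an optimum. Hence $b_{0j}=20$ and $x_{1j}=80-4\theta$, and (1c) gives $d_{0j}=20-4\theta$. ∎

**Corollary 3.** *There is one network on which both of the following hold for the instances of Theorem 5.*

*(a) With $T$ given in unary, deciding whether $d_{0j}=20$ at the optimum is P-complete under logarithmic-space reductions.*

*(b) The optimal $d_{0j}$ is constant for all sufficiently large $T$. No algorithm computes this eventual value from $F_{1k}$, and none computes a horizon beyond which the value is constant.*

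**Proof.** Apply Theorem 5 to a universal machine with polynomial overhead. Deciding whether this machine halts within a number of steps given in unary is P-hard, and the instance can be written in logarithmic space. The problem lies in P by linear programming. This proves (a). In (b), the eventual value is 20 exactly when the machine halts, so either algorithm would decide the halting problem. ∎

## 6. Further Research

Our proofs use the breakpoints of the exit functions and the alternation of demand between successive periods. This suggests three questions.

First, Corollary 2 uses finitely many types of arc. We do not know whether a single type suffices, if it may be scaled to give different capacities.

Second, we do not know whether Theorems 4 and 5 hold when demand is constant after the first few periods.

Finally, Corollary 1 concerns methods whose running time grows polylogarithmically with the required accuracy. It leaves room for fast special methods that reach a fixed relative error, which may be sufficient in traffic applications.

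## Appendix

Lemmas A1–A3 refer to the instance of Section 2. Write $\xi=x-\bar x$ and $f=b-\bar b$ for the deviations from the reference flow, so that $\xi_{0j}=0$. Eliminating $d$ from (1c) and (1d) gives

$$\sum_{j\in A(k)}(\xi_{t+1,j}-\xi_{tj}+f_{tj})-\sum_{j\in B(k)}f_{tj}=F_{tk}-\bar F_{tk}.\tag{A.1}$$

For an arc $j$ from $k$ to $k'$ and for $0\le t\le T-1$, put

$$\alpha_{tj}=\mu_{tk}-\mu_{tk'},\qquad \rho_{tj}=1+\mu_{tk}-\mu_{t-1,k},$$

where $\mu_{-1,k}=\mu_{1k}$. Let $\sigma_{tj}=\rho_{tj}/\alpha_{tj}$ if $j$ is pinned in period $t$, and $\sigma_{tj}=a_j$ otherwise. Define the *gaps*

$$\Delta_{tj}=\sigma_{tj}\xi_{tj}-f_{tj},\qquad \Delta=\sum_{t=0}^{T-1}\sum_j\Delta_{tj}.$$

Let $\bar Z$ be the value of (1a) at $\bar x$, and put

$$\Gamma=\bar Z+\sum_{t=0}^{T-1}\sum_k\mu_{tk}(F_{tk}-\bar F_{tk}).$$

**Lemma A1.** *In every feasible solution of C the gaps are nonnegative, and*

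$$|\xi_{tj}|,\ |f_{tj}|\le30\Delta_{tj}\quad\text{if }j\text{ is pinned in period }t,\text{ or if }t=0,\tag{A.2}$$

$$f_{tj}\le u_j+\Delta_{tj}\quad\text{if }j\text{ is free in period }t.\tag{A.3}$$

*If $z$ is the reading, then*

$$Z\ge\Gamma+\gamma(z)+\Delta.\tag{A.4}$$

*Equality holds if $\Delta=0$ and the reading arcs have $f_{tj}=0$ for $t=0$ and $t=H+1$.*

**Proof.** We omit subscripts where they are clear. On free arcs and end arcs, $b\le ax$ and $\bar b=a\bar x$, so the gap is nonnegative.

On a pinned arc, (4) gives $f\le\min\{a\xi,\ \xi/20\}$. The values of $\sigma$ on pinned arcs are as follows.

- Leaving an origin, $\rho=1/2$ and $3.5\le\alpha\le5.6$, so $5/56\le\sigma\le1/7$.
- Leaving a row junction, $\sigma=1/7$.
- Leaving an inner junction $k_l$, $\sigma=1/p_l$.

In each case

$$\tfrac1{20}+\tfrac1{30}\le\sigma\le a-\tfrac1{30}.\tag{A.5}$$

Hence $\Delta_{tj}\ge|\xi|/30$, and $|f|\le\sigma|\xi|+\Delta_{tj}\le30\Delta_{tj}$. At $t=0$ we have $\xi=0$ and $|f|=\Delta_{0j}$. This proves (A.2).

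On a free arc, the second piece of (4) gives $f\le u+(\xi-u/a)/20$. Substituting $\xi=(f+\Delta_{tj})/a$ yields $(20a-1)(f-u)\le\Delta_{tj}$. Since $20a-1\ge1$, (A.3) follows.

Now multiply (A.1) by $\mu_{tk}$, sum over $t$ and $k$, and subtract the result from $Z-\bar Z$. The terms in $\xi_{Tj}$ cancel by the choice of terminal costs, leaving

$$Z=\Gamma+\sum_{t=0}^{T-1}\sum_j(\rho_{tj}\xi_{tj}-\alpha_{tj}f_{tj}).\tag{A.6}$$

On free arcs $\rho=3/2$, and on end arcs $\rho=1$. The tables of Section 2 therefore give $\rho=\alpha\sigma$ on every arc except a free reading arc. Each corresponding term of (A.6) equals $\alpha\Delta_{tj}$, where $\alpha\ge1.9$.

On a free reading arc of column $i$ we have $a=1/4$ and $\alpha=6+\gamma_i$, so the term is $6\Delta_{tj}-\gamma_if_{tj}$. For $1\le t\le H$ this equals $6\Delta_{tj}+\gamma_iz_{ti}$. For $t=0$ and $t=H+1$ it is at least $5\Delta_{tj}$, by (A.3) with $u_j=0$. This proves (A.4) and the statement about equality. ∎

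**Lemma A2.** *Statement (a) of Theorem 1 holds.*

**Proof.** Extend $z$ by $z_0=z_{H+1}=z_{H+2}=0$, and define deviations as follows.

- When origin $v_l$ of column $i$ is active, its left, right and cross arcs have $f=z_{ti}(-w_{l-1},w_l,m_l)$, and each has $\xi_{tj}=f_{tj}/a_j$. When it is passive, $f=\xi=0$.
- When a junction of row $r$ is active and $1\le t\le H+1$, its leaving arc has $\xi=\frac85(Rz_{t-1})_r$ and $f=\frac38\xi$.
- All other deviations on arcs leaving row junctions or inner junctions are zero for $t\le H+1$.
- On end arcs, $\xi_{0j}=0$, $f_{tj}=a_j\xi_{tj}$, and (A.1) defines $\xi_{t+1,j}$.
- On the remaining junction arcs, (A.1) at $t=T-1$ defines $\xi_{Tj}$.

We check the other cases of (A.1). At an origin, (2) gives $\sum f=0$ and $\sum\xi=\frac23\sum(8-\pi_j)f=0$ in every period. At an inner junction the two entering deviations cancel. At a passive row junction with $t\le H$, the left side is $\frac85(Rz_t)_r-\frac85(Rz_t)_r=0$. At an active row junction it is 0 for $t=0$, and for $1\le t\le H$ it is

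$$-\tfrac58\cdot\tfrac85(Rz_{t-1})_r-(Qz_t)_r=-\beta_{tr}.$$

On an end arc, $\xi_{t+1,j}$ is $(1-a_j)\xi_{tj}$ plus a term of absolute value at most $1.04$. By induction, $|f_{tj}|\le1.04$. It follows that $|f|\le1.04$ and $|\xi|\le5$ on all arcs. Thus $x$ and $b$ are positive, and $d_{tj}\ge15-10-1.04>0$.

Every free arc has $f=a\xi\le u$, so it stays on its first piece. Every pinned arc is at its breakpoint. Hence (1b) holds with equality and all gaps vanish. The reading is $z$, and Lemma A1 gives the cost. ∎

**Lemma A3.** *There is an absolute constant $\kappa$ such that every feasible solution of C, with reading $z$, satisfies $V(z)\le\kappa\Delta$.*

**Proof.** In this proof $O(\cdot)$ hides absolute constants only. For $1\le t\le H$ and a node $k$, let $\varepsilon_{tk}$ be the sum of the gaps of all arcs incident with $k$ in periods $t-1$, $t$ and $t+1$. Then $\sum_{t,k}\varepsilon_{tk}\le6\Delta$. Let $\varepsilon_t^i$ be the sum of $\varepsilon_{tk}$ over the nodes of the chain of column $i$ that is active in period $t$.

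*Origins.* Let $v=v_l$ be active in period $t$. Its arcs are pinned in periods $t-1$ and $t+1$. By (A.2), equation (A.1) for period $t-1$ gives $\sum_j\xi_{tj}=O(\varepsilon_{tv})$, where the sum is over its three arcs. Equation (A.1) for period $t$ then gives $\sum_jf_{tj}=O(\varepsilon_{tv})$. Since $\xi_{tj}=\frac23(8-\pi_j)(f_{tj}+\Delta_{tj})$, we also have $\sum_j\pi_jf_{tj}=O(\varepsilon_{tv})$.

Define $\zeta_l$, $e'$ and $e''$ by writing the three outflow deviations as

$$\zeta_l(-w_{l-1},w_l,m_l)+(0,e',e'').$$

Then $\zeta_1=z_{ti}$. By (2), both $e'+e''$ and $p_le'+q_le''$ are $O(\varepsilon_{tv})$. Since $q_l-p_l\ge1.4$, both $e'$ and $e''$ are $O(\varepsilon_{tv})$.

*Chains.* The arc leaving an inner junction $k_l$ is always pinned. Equation (A.1) at $k_l$ therefore gives

$$w_l(\zeta_l-\zeta_{l+1})=O(\varepsilon_{t,k_l}+\varepsilon_{t,v_l}).$$

Summing along the chain shows that $\zeta_l=z_{ti}+O(\varepsilon_t^i)$. Hence the cross arc of $v_l$ has

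$$f_{tj}=m_lz_{ti}+O(\varepsilon_{t,v_l}+|m_l|\varepsilon_t^i).\tag{A.7}$$

Inequality (A.3), applied to the left and right arcs of $v_1$, gives

$$\operatorname{dist}(z_{ti},[0,1])=O(\varepsilon_{t,v_1}).\tag{A.8}$$

*Rows.* Let $k$ be the junction of row $r$ that is active in period $t$. Let $B_Q$ and $B_R$ be its entering arcs from the same copy and from the other copy, respectively. The arcs in $B_Q$ are pinned in period $t-1$, and those in $B_R$ are pinned in period $t$. The leaving arc $j'$ is pinned in periods $t-1$ and $t+1$.

Equation (A.1) for period $t-1$ gives $\xi_{tj'}=\sum_{j\in B_R}f_{t-1,j}+O(\varepsilon_{tk})$. Substitute this and $f_{tj'}=\frac38\xi_{tj'}-\Delta_{tj'}$ in (A.1) for period $t$. We obtain

$$\sum_{j\in B_Q}f_{tj}+\frac58\sum_{j\in B_R}f_{t-1,j}=\beta_{tr}+O(\varepsilon_{tk}).$$

By (A.7), the left side is $(Qz_t+Rz_{t-1})_r$ up to the errors shown there. When $t=1$, the second sum is $O(\varepsilon_{1k})$ by (A.2), which agrees with $z_0=0$.

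Finally, sum the residuals over $r$ and $t$. Each error term in (A.7) is used at most once, and $\sum_l|m_l|\le1$ in each chain. Together with (A.8), this gives $V(z)=O(\sum_{t,k}\varepsilon_{tk})=O(\Delta)$. ∎

**Lemma A4.** *Statement (c) of Theorem 3 holds.*

**Proof.** Scale $Q$ and $\beta$ as in Theorem 2, and keep only copy 1 of the network. For a junction $k$, let $\pi_k=p_l$ if $k=k_l$, and $\pi_k=4$ if $k$ is a row junction. Put

$$\sigma_k=\tfrac23(1.55-\pi_k/4).$$

This equals $11/30$ at row junctions and lies in $[41/60,\,43/60]$ at chain junctions. Use the following prices.

| Node | $t=0$ | $t=1$ | $t=2$ | $t=3$ |
|---|---|---|---|---|
| Origin | $3.575$ | $2.95$ | $2$ | $1$ |
| Junction $k$ | $1+(1-\sigma_k)\mu_{1k}$ | $0.95+\pi_k/4$ | $1.5$ | $1$ |

Keep the numbers $G_j$, and choose exit functions and reference volumes as follows.

- Arcs leaving origins keep their exit functions. Their reference volume is $K_j-u_j/a_j$ in period 1 and $K_j$ in all other periods.
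- Arcs leaving row junctions and inner junctions use (4) with $a_j=3/4$ and $K_j=G_j/a_j$. Their reference volume is always $K_j$.
- The arc leaving an end junction $k$ has $g_j(x)=\min\{\sigma_kx,\ G_j+(x-K_j)/2\}$, where $K_j=G_j/\sigma_k$. Its reference volume is $K_j-2$ for $t\le2$ and $K_j+2$ for $t\ge3$.

Define $\bar b$, $\bar d$, $\bar F$, $E$, $F$ and $\Gamma$ as before. Again $\bar d_{tj}\ge G_j-5$ and $\bar F_{tk}\ge15$. Since $\mu_{3k}=1$, identity (A.6) holds for total travel time.

On an arc leaving an origin, $\rho/\alpha$ equals $a_j$ at $t=1$ and $1/10$ at $t=2$, while $\rho=\alpha=0$ at $t=3$. On an arc leaving junction $k$, the ratio equals $\sigma_k$, $\sigma_k$ and $1/2$ at $t=1,2,3$. Define the gaps using these ratios as the $\sigma_{tj}$, with $\Delta_{0j}=-f_{0j}$, and omit the origin arcs at $t=3$.

Each ratio is the slope of a line that supports $g_j$ at the reference volume, so the gaps are nonnegative. All the corresponding $\alpha_{tj}$ are at least $1/2$. Hence $Z\ge\Gamma+\Delta/2$, with equality when $\Delta=0$.

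Inequality (A.5), and with it (A.2), holds on origin arcs at $t=2$, and on arcs leaving row junctions and inner junctions at $t=1,2$. As before, (A.2) also holds at $t=0$. The arguments for origins and chains in Lemma A3 therefore apply unchanged at $t=1$. At a row junction $k$, equation (A.1) directly gives $\sum_{j\in B(k)}f_{1j}=\beta_r+O(\varepsilon_{1k})$. Thus $V(z)=O(\Delta)$.

Conversely, let $z\in X$. Give the origin arcs the deviations of Lemma A2 in period 1 and zero deviations in the other periods. Give the arcs leaving row junctions and inner junctions zero deviations. Let the end arcs evolve with zero flow controls. On the end arcs $|\xi|\le1.04<2$, so each stays on the piece that contains its reference volume. The bounds in Lemma A2 show that this solution is feasible, and it has $\Delta=0$. The proof of Theorem 2 now applies. ∎

**Lemma A5.** *Every optimal solution of the instance built from S¹ or S² has the reading described in Section 5, and has $\Delta=0$.*

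**Proof.** We treat S². For S¹, omit $\theta$ and the terms in $\psi$.

Each trajectory $y^*(\theta)$ gives a feasible solution of S² with objective value $\Psi(\theta)$. To see this, take $s_1=(1-\theta,0,\dots,0)$ and $s_t=(-Wy^*_{t-1})^+$ for $t\ge2$. The bound on the row sums of $W$ keeps all entries in $[0,1]$. By Theorem 1(a), the optimal cost of C is at most $\Gamma+\min\Psi/(800\kappa)$.

Now let $(y,s)$ be the reading of any feasible solution of C. Let $V$ be its violation in the normalized program, and $V'\le100V$ its violation before normalization. Let $\theta$ be the point of $[0,1]$ nearest to $y_{11}$, and write $y^*=y^*(\theta)$. Put

$$e_1=y_1-y_1^*,\qquad e_t=y_t-(Wy_{t-1})^+\quad(t\ge2),\qquad D=\sum_t\|y_t-y_t^*\|.$$

The negative part of a coordinate of $e_t$ is at most the residual of its equation plus the distances of its two variables from $[0,1]$. These negative parts therefore sum to at most $V'$.

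The bound on the column sums of $W$ gives $\|y_t-y^*_t-e_t\|\le\frac14\|y_{t-1}-y^*_{t-1}\|$ for $t\ge2$. It follows that $\sum_t\|e_t\|\ge\frac34D$, and that

$$\sum_t\mathbf 1\cdot(y_t-y_t^*)\ \ge\ \sum_t\|e_t\|-2V'-\frac D4\ \ge\ \frac D2-2V'.$$

The equation $y_{11}+s_{11}=1$ and the bounds on the variables also give $\sum_ts_{t1}\ge1-\theta-V'$. Since $\psi\le2$, the objective of S² at $(y,s)$ is at least $\Psi(\theta)+D/2-4V'$. Theorem 1(b) now yields

$$Z\ \ge\ \Gamma+\frac{\Psi(\theta)+D/2}{800\kappa}+\frac{V}{2\kappa}.$$

Comparison with the upper bound shows that at an optimum $D=V=0$ and $\theta$ minimizes $\Psi$. The reading $z=(y,s)$ is then the feasible solution described at the start of the proof, and $Z=\Gamma+\gamma(z)$. By (A.4), $\Delta=0$. ∎
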